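# Fugue with Unequal Workers: An Exact Condition for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fugue is a block-partitioned stochastic gradient method in which fast workers keep updating while they wait for slow ones. Its convergence theorem assumes that the gradient errors are martingale differences, which block schedules generally violate. We replace this assumption by a condition on the work actually performed. Cut the run into windows of comparable total step size, and record how far each block's share of the work is from its share of the data. Suppose the fluctuations inside the windows are square-summable. For nonincreasing steps, we prove that bounded runs have only stationary limit points on every smooth problem **if and only if** this imbalance is the sum of a square-summable sequence and a vanishing sequence of bounded variation. Sufficiency allows sampling noise, polyhedral constraints, and steps and worker speeds that adapt to the run. Necessity holds for each individual schedule, in a fixed dimension, without noise or constraints.

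## 1 Introduction

Large latent space models are often trained by cutting the data matrix into blocks that share no variables, and processing these blocks in parallel. When machines run at different speeds, some blocks receive more updates than others. The Fugue scheme of Kumar, Beutel, Ho and Xing [12] encourages this, since extra updates use time that would otherwise be spent waiting.

The main theorem of [12] says that these updates have the same limit points as exact gradient descent, given square-summable steps and martingale difference errors of bounded variance. However, a worker samples only from its own block. The conditional mean of its error is the difference between the full gradient and the block gradient, which is generally nonzero. The theorem therefore leaves open which patterns of unequal work are safe.

In this paper we identify two harmless kinds of imbalance. One is small, in the sense of being square-summable. The other may vanish arbitrarily slowly, but has finite total variation. Any sum of the two is safe (Theorem 1).

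Our main contribution is the converse. For *every* schedule with nonincreasing steps and square-summable fluctuations whose imbalance has no such decomposition, we construct a smooth problem on which Fugue fails (Theorem 2). The worker speeds are given in advance, and only the loss and the starting point are ours to choose.

## 2 Related Work

Classical results either make the bias small or restrict the loss. Bertsekas and Tsitsiklis [3] treat all losses with Lipschitz gradient, with martingale noise and a bias of the order of the step size. Gemulla *et al.* [8] treat regenerative block schedules with the correct mean shares. The ODE method [13, 2] needs only that errors vanish on average over windows, but it yields stationary limit points only under a Sard-type condition on the loss. The relaxed step sizes of Jin *et al.* [10] also use Sard's theorem. Wang, Chong and Kulkarni [22] give necessary and sufficient noise conditions for stochastic approximation with a single attracting root. We are not aware of an earlier characterization of individual schedules for general smooth nonconvex losses.

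A second line of work studies ordering and bias. Lu, Meng and De Sa [14] bound convergence through the average error of consecutive examples, and Tadić and Doucet [21] study persistent bias. Wang *et al.* [23] showed that unequal update counts change the objective. They correct this by rescaling, as do Mahran, Maranjyan and Richtárik [15]. Our question is how much imbalance can remain uncorrected.

Our sufficiency proof combines known tools: time windows [21, 17], the Moreau envelope [6], variation budgets [4], and the Lipschitz property of projected dynamics on polyhedra [11, 7]. The converse builds on Whitney's function that increases along a curve of critical points [24], whose relevance to perturbed gradient flows is known from Hurley [9]. It also uses total variation denoising [19, 16], and the idea of fitting a loss to a prescribed trajectory, as in [5]. The new step converts the dual solution of the denoising problem into a trajectory that climbs.

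## 3 Fugue with Unequal Work

**Partitioning.** The data form a $w\times w$ grid of blocks. Block $B=(k,l)$ holds a fraction $\mu_B>0$ of the data. Its average loss $L_B$ depends only on the variables of row group $k$ and column group $l$. We minimize $L=\sum_B\mu_BL_B$ over a closed convex set $\mathcal X$, with Euclidean projection $\Pi$.

**Scheduling.** We list the updates serially, starting from $\psi_0\in\mathcal X$:

$$\psi_t=\Pi\big(\psi_{t-1}-\eta_t(\nabla L_{B_t}(\psi_{t-1})+\xi_t)\big).\tag{1}$$

Here $B_t$ is the block used and $\xi_t$ is the sampling error within it. A fast worker contributes more terms to the list. As in Eq. (4) of [12], every update is projected. If $\mathcal X$ is a product over the row and column groups, updates by different workers in a sub-epoch commute, so (1) describes the parallel run exactly.

A point is *stationary* if $-\nabla L$ lies in the normal cone of $\mathcal X$ there. These are the fixed points of exact projected gradient descent, and we read the conclusion of [12] as convergence to this set.

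## 4 Theoretical Analysis

Let $\mathcal F_t$ be the history up to update $t$, and let $\mathbf 1_B$ be the indicator vector of block $B$.

**Definition 1: Windows and work shares**

- The *windows* are $I_j=(t_j,t_{j+1}]$, where $0=t_0<t_1<\cdots$ are stopping times. Their masses $\tau_j=\sum_{t\in I_j}\eta_t$ must lie between two positive constants.
- The *work share* is $\lambda_j=\tau_j^{-1}\sum_{t\in I_j}\eta_t\mathbf 1_{B_t}$.
- The *imbalance* is $\delta_j=\lambda_j-\mu$.
- The *fluctuation* is $\omega_j=\max_{t\in I_j}\big|\sum_{i=t_j+1}^{t}\eta_i(\mathbf 1_{B_i}-\lambda_j)\big|$.

**Definition 2: Admissible imbalance**

A sequence $(\delta_j)$ is *admissible* if $\delta_j=b_j+u_j$, where

$$b_j\to0,\qquad \sum_j|b_{j+1}-b_j|<\infty,\qquad \sum_j|u_j|^2<\infty .$$

**Assumption 1: Losses, steps and noise**

- Each $\nabla L_B$ is locally Lipschitz.
- $B_t$ and $\eta_t>0$ are $\mathcal F_{t-1}$-measurable, and $\eta_t\to0$.
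- $E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\sum_t\eta_t^2E[|\xi_t|^2\mid\mathcal F_{t-1}]<\infty$ almost surely.

### 4.1 Convergence of Fugue

**Theorem 1** *Let Assumption 1 hold, and let $\mathcal X$ be a polyhedron, possibly the whole space. Consider the event that the iterates are bounded, $\sum_j\omega_j^2<\infty$, and $(\delta_j)$ is admissible. Almost surely on this event, $L(\psi_t)$ converges and every limit point of $(\psi_t)$ is stationary. The same holds for every closed convex $\mathcal X$ if $\sum_j\omega_j<\infty$.*

The proof is in Appendix A. The part $b_j$ amounts to descending a reweighted loss, so its cost is the *change* in weights between windows. The part $u_j$ perturbs this descent, at a quadratic cost.

With a single block we have $\delta_j=\omega_j=0$. This recovers the theorem of [12], with its implicit hypotheses of smoothness, boundedness and $\sum\eta_t=\infty$ made explicit.

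### 4.2 Necessity of the condition

**Theorem 2** *Let $w\ge2$. Fix any deterministic schedule and windows, with nonincreasing steps $\eta_t\to0$ and $\sum_j\omega_j^2<\infty$. Suppose $(\delta_j)$ is not admissible. Then there are block losses and a starting point for which the noiseless, unconstrained run (1) is bounded and has a non-stationary limit point.*

*The losses have globally Lipschitz gradients and the structure of Section 3. The objective is bounded below, and the number of variables used is bounded by an absolute constant.*

The proof is in Appendix B. On infinitely many stretches of time, an inadmissible imbalance can push one coordinate back and forth while doing a fixed amount of work. We design a loss that stores this work by climbing where its gradient is almost zero. Each climb is followed by a descent along a fixed steep slope, and these descents produce the non-stationary limit point.

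Thus, among schedules with nonincreasing steps and square-summable fluctuations, admissibility is exactly the condition for convergence on all smooth problems.

### 4.3 Slow-worker agnosticism

A scheduler can enforce the condition even when worker speeds remain unequal forever.

**Corollary 3** *Let $\gamma_e\downarrow0$ with $\sum_e\gamma_e=\infty$. Under either rule below, the imbalance is admissible and $\sum_j\omega_j^2<\infty$ almost surely.*

*(a) Epochs have bounded length, epoch $e$ uses step $\gamma_e$, and $\sum_e\gamma_e^2<\infty$. Its vector $N_e$ of update counts satisfies $E[N_e-\|N_e\|_1\mu\mid\text{earlier epochs}]=0$.*

*(b) In epoch $e$, the steps on block $B$ add up to $\gamma_e\mu_B$, however many there are, and $\sum_e\gamma_e^3<\infty$.*

*Proof.* Close each window at the first end of an epoch at which its mass is at least 1. Let $\bar\gamma_j$ be the largest $\gamma_e$ in window $j$.

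In (a), let $M_j$ be the largest norm of a partial sum of $\gamma_e(N_e-\|N_e\|_1\mu)$ within window $j$. Then $|\delta_j|+\omega_j\le C(M_j+\bar\gamma_j)$, and Doob's inequality gives $\sum_jEM_j^2\le C\sum_e\gamma_e^2$.

In (b), $\delta_j=0$ and $\omega_j\le C\bar\gamma_j$. By monotonicity, $\bar\gamma_j^2$ is at most the sum of $\gamma_e^3$ over window $j-1$. ∎

For blocks of equal size, the centering in (a) holds if rows and columns are randomly relabelled each epoch, independently of the workers' update counts. Rule (b) needs no independence.

## 5 Examples

Take $\eta_t=t^{-\gamma}$ with $1/3<\gamma\le1$. Prescribed shares near $\mu$ can be realized by rounding the counts of each epoch and carrying the rounding errors forward. The resulting errors in $\delta_j$ and $\omega_j$ are $O(\max_{I_j}\eta_t)$, which is square-summable. Below, the imbalance points in one fixed direction.

**Slow equalization.** The imbalance $1/\log(j+2)$ is admissible, although none of its powers is summable. Its alternating version $(-1)^j/\log(j+2)$ is not, because admissible sequences have square-summable differences. Hence no condition on $|\delta_j|$ alone can be exact.

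**Oscillating speeds.** Let $\delta_j=j^{-\alpha}\cos(j^\beta)$ with $\alpha>0$ and $0<\beta<1$. This sequence is admissible exactly when $\alpha>1/2$ or $\alpha>\beta$. In these cases it is square-summable or of bounded variation.

Otherwise, $Z_j=j^{\alpha-\beta}\sin(j^\beta)$ is bounded, and

$$\sum_{j\le N}(\Delta Z_j)^2=O(\log N),\qquad \sum_{j\le N}\delta_j\Delta Z_j=\beta\sum_{j\le N}\frac{\cos^2(j^\beta)}{j}+O(1).$$

The second sum has order $\log N$. Admissibility would bound it by $O(\sqrt{\log N})$, using summation by parts and Cauchy–Schwarz.

**Fluctuations.** Take any $a_j\downarrow0$ with $\sum a_j^2=\infty$, and use imbalances $a_j$ and $-a_j$ on the two halves of window $j$. The net imbalance is admissible, and $\omega_j=O(a_j)$ up to rounding. Theorem 2, applied to the half-windows, gives failure. So square-summability of $\omega_j$ cannot be relaxed to a slower decay.

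**Discussion.** We do not characterize individual schedules with $\sum\omega_j^2=\infty$. Also, Theorem 2 concerns the full class of losses with Lipschitz gradient. For polynomial losses a Sard-type condition holds, and the ODE method needs only $\delta_j,\omega_j\to0$.

## Appendix A: Proof of Theorem 1

Constants $c,C>0$ may change from line to line.

It suffices to work on the event $\sup_t|\psi_t|\le R$, for each integer $R$. Multiply the losses by a smooth cutoff equal to 1 near this ball, and run (1) with the same $\eta_t,B_t,\xi_t$. The run is unchanged on that event. We may therefore assume that the losses are bounded, with bounded Lipschitz gradients.

Fix an admissible decomposition, and put $F_j=L+\sum_Bb_{j,B}L_B$. Let $\Lambda$ be a common Lipschitz constant of the $\nabla L_B$ and, for large $j$, of the $\nabla F_j$.

### A.1 Projections on a polyhedron

The following fact is known [11, 7]. We prove the discrete form that we need.

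**Lemma 4** *Let $\mathcal X$ be a polyhedron. Let $x_t=\Pi(x_{t-1}+g_t)$ and $y_t=\Pi(y_{t-1}+g'_t)$, with $x_0=y_0$. Put $S_t=\sum_{i\le t}(g_i-g'_i)$. Then $|x_T-y_T|\le C_{\mathcal X}\max_{t\le T}|S_t|$.*

*Proof.* Let $\alpha=\max_{t\le T}|S_t|$, which we may assume positive. Let $n_i$ be the unit outer normals of the constraints, and put $D_t=x_t-y_t-S_t$. Then $D_t-D_{t-1}=-\sum_i\beta_in_i$. Constraint $i$ is active at $x_t$ if $\beta_i>0$, and at $y_t$ if $\beta_i<0$. Hence

$$|\langle n_i,D_t\rangle|>\alpha\quad\Longrightarrow\quad\beta_i\langle n_i,D_t\rangle\ge0.\tag{2}$$

For each subspace $E$ spanned by some of the normals, let $Q_E$ project onto $E^\perp$. Let $\vartheta>0$ be a lower bound for $|Q_En_i|$ over all $E$ and $n_i\notin E$. Choose $c_0=0$ and $\vartheta^2(c_{k+1}-c_k)>(1+\sqrt{c_k})^2$. Define the convex function

$$U(D)=\max_E\{|Q_ED|^2+c_{\dim E}\,\alpha^2\}.$$

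Let $E$, of dimension $k$, attain the maximum at $D_t$. Comparison with $\{0\}$ gives $|D_t-Q_ED_t|\le\sqrt{c_k}\,\alpha$. For $n_i\notin E$, comparison with $E+\mathbb Rn_i$ gives $|\langle n_i,Q_ED_t\rangle|>(1+\sqrt{c_k})\alpha$.

By (2), it follows that $\beta_i\langle n_i,Q_ED_t\rangle\ge0$. This also holds trivially for $n_i\in E$. Since $2Q_ED_t\in\partial U(D_t)$, we get $U(D_t)\le U(D_{t-1})$. Thus $|D_T|^2\le U(0)\le C\alpha^2$. ∎

### A.2 Comparison with exact descent

In window $j$, start from $\varphi_{t_j}=\psi_{t_j}$ and let $\varphi_t=\Pi(\varphi_{t-1}-\eta_t\nabla F_j(\varphi_{t-1}))$. Write $\bar\varphi_j$ for the final point, and put $d_j=|\psi_{t_{j+1}}-\bar\varphi_j|$.

**Lemma 5** *Almost surely on the event of Theorem 1, $\sum_jd_j^2<\infty$ and $\max_{t\in I_j}|\psi_t-\varphi_t|\to0$.*

*Proof.* Let $\chi_t$ follow (1) without noise, restarted at $\psi_{t_j}$ in each window. Nonexpansiveness of $\Pi$ gives

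$$E[|\psi_t-\chi_t|^2\mid\mathcal F_{t-1}]\le(1+\Lambda\eta_t)^2|\psi_{t-1}-\chi_{t-1}|^2+\eta_t^2E[|\xi_t|^2\mid\mathcal F_{t-1}].$$

Divide $|\psi_t-\chi_t|^2$ by $\prod_{t_j<i\le t}(1+\Lambda\eta_i)^2$, which is bounded, and add the final values of these quotients from all earlier windows. The resulting nonnegative process has conditional mean increments at most $\eta_t^2E[|\xi_t|^2\mid\mathcal F_{t-1}]$. It converges by [18]. This proves both claims with $\chi$ in place of $\varphi$.

It remains to bound $D_t=\chi_t-\varphi_t$. Put $a_t=\mathbf 1_{B_t}-\lambda_j$. Before projection, the two increments differ by

$$-\eta_t\big(\nabla L_{B_t}(\chi_{t-1})-\nabla L_{B_t}(\varphi_{t-1})\big)-\eta_t\sum_B(a_{t,B}+u_{j,B})\nabla L_B(\varphi_{t-1}).$$

Both runs move by $O(\eta_t)$ per step. Summation by parts therefore bounds the partial sums of the last term by $C(\omega_j+|u_j|)$. For a polyhedron, Lemma 4 and Gronwall's inequality give $|D_t|\le C(\omega_j+|u_j|)$.

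For a general convex set, nonexpansiveness gives

$$|D_t|^2\le(1+C\eta_t)|D_{t-1}|^2+C\eta_t|u_j|^2+C\eta_t^2|a_t|^2-2\eta_t\sum_Ba_{t,B}\langle\nabla L_B(\varphi_{t-1}),D_{t-1}\rangle .$$

We have $\eta_t|a_t|\le2\omega_j$, and the inner products are bounded with bounded variation on the window. So the last two terms have partial sums $O(\omega_j)$. Gronwall's inequality gives $|D_t|^2\le C(\omega_j+|u_j|^2)$. ∎

### A.3 Descent of the envelope

Define

$$V_j(x)=\min_{y\in\mathcal X}\{F_j(y)+\Lambda|y-x|^2\}.$$

Let $\hat x$ be the minimizer, and put $r_j(x)=|x-\hat x|$. By strong convexity, $r_j$ is 3-Lipschitz, and

$$|V_{j+1}-V_j|+|r_{j+1}-r_j|\le C|b_{j+1}-b_j|.$$

Optimality gives, for every $\eta>0$,

$$\hat x=\Pi\big(\hat x-\eta\nabla F_j(\hat x)+2\Lambda\eta(x-\hat x)\big).\tag{3}$$

Let $x^+=\Pi(x-\eta\nabla F_j(x))$ with $2\Lambda\eta\le1$. By (3), $|x^+-\hat x|\le(1-\Lambda\eta)r_j(x)$. Hence

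$$V_j(x^+)\le V_j(x)-\Lambda^2\eta\,r_j(x)^2.$$

Now take $x=\varphi_t$ in (3). For later indices $i$ in the window,

$$|\varphi_i-\hat x|\le(1+\Lambda\eta_i)|\varphi_{i-1}-\hat x|+2\Lambda\eta_ir_j(\varphi_t).$$

Therefore

$$|\varphi_i-\varphi_t|\le Cr_j(\varphi_t).\tag{4}$$

In particular $r_j(\bar\varphi_j)\le Cr_j(\varphi_t)$. Summing the descent inequalities gives $V_j(\bar\varphi_j)\le V_j(\psi_{t_j})-c\,r_j(\bar\varphi_j)^2$.

The definition of $V_j$ also gives $V_j(x')\le V_j(x)+2\Lambda r_j(x)|x'-x|+\Lambda|x'-x|^2$. Consequently, for large $j$,

$$V_{j+1}(\psi_{t_{j+1}})\le V_j(\psi_{t_j})-\tfrac c2\,r_j(\bar\varphi_j)^2+Cd_j^2+C|b_{j+1}-b_j|.$$

The envelopes are uniformly bounded below. So $V_j(\psi_{t_j})$ converges and $r_j(\bar\varphi_j)\to0$, whence $r_j(\psi_{t_j})\to0$. By (4) and Lemma 5, $\max_{t\in I_j}|\psi_t-\psi_{t_j}|\to0$. Since $b_j\to0$, the values $L(\psi_t)$ converge.

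Finally, $2\Lambda(x-\hat x)-\nabla F_j(\hat x)$ is normal to $\mathcal X$ at $\hat x$. The normal cone has closed graph, so every limit point is stationary. ∎

## Appendix B: Proof of Theorem 2

We use two published results.

**Whitney's extension theorem** [20, Ch. VI]. Let bounded values $f_t$ and vectors $G_t$ be given at the points $X_t$ of a bounded set. Suppose that all pairs satisfy

$$|G_{t'}-G_t|\le C|X_{t'}-X_t|,\qquad |f_{t'}-f_t-\langle G_t,X_{t'}-X_t\rangle|\le C|X_{t'}-X_t|^2.\tag{5}$$

Then some compactly supported function with Lipschitz gradient has these values and gradients. It suffices to check each pair in one order.

**Assouad's embedding theorem** [1], applied to the circle. There is a 1-periodic map $\Gamma_0$ into a Euclidean space with $|\Gamma_0(\sigma)-\Gamma_0(\sigma')|^2\asymp\operatorname{dist}(\sigma-\sigma',\mathbb Z)$.

We put $\Gamma(\sigma)=(\Gamma_0(\sigma),e^{i\pi\sigma})$. Then $|\Gamma(\sigma)-\Gamma(\sigma')|^2\asymp\operatorname{dist}(\sigma-\sigma',2\mathbb Z)$, and shifting $\sigma$ by 1 acts on $\Gamma$ as a linear isometry.

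### B.1 Reduction to a scalar signal

Put $R_{kl}(\lambda)=\lambda_{kl}/\sum_{l'}\lambda_{kl'}$ and $R'_{kl}(\lambda)=\lambda_{kl}/\sum_{k'}\lambda_{k'l}$. Fix $(k,l)$, and let $F$ be a function of variables in row group $k$, one of which is called $z_1$. Define

$$L_{kl'}=F-\big(\mathbb 1\{l'=l\}-R_{kl}(\mu)\big)z_1,$$

and let all other block losses be zero. Then $L$ is a positive multiple of $F$. Deleting the updates outside row $k$, which do nothing, leaves

$$\psi_t=\psi_{t-1}-\eta_t\nabla F(\psi_{t-1})+\eta_te_t\nabla z_1,\qquad e_t=\mathbb 1\{B_t=(k,l)\}-R_{kl}(\mu).\tag{6}$$

The same construction works for a column.

Suppose first that $(\lambda_j)$ has a limit point $\lambda\ne\mu$. Then $\lambda_B/\mu_B$ is nonconstant on some row or column. For a suitable block there, the window sums of $\eta_te_t$ do not tend to zero. With $F=z_1^2/2$, the run (6) is bounded and cannot tend to zero. This proves the theorem in that case.

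Now suppose $\lambda_j\to\mu$. Near $\mu$, the vector $\lambda$ is a smooth function of the ratios, because $\lambda_{kl}\propto R'_{k1}R_{kl}/R_{k1}$. Smooth maps fixing zero preserve admissibility. So, after exchanging rows and columns if necessary, some sequence $R_{kl}(\lambda_j)-R_{kl}(\mu)$ is not admissible.

We use (6) for this block. From now on, $\delta_j$ denotes the $\eta$-weighted mean of $e_t$ on window $j$, and $\omega_j$ its fluctuation. The new fluctuation is at most a constant times the old one. After finitely many windows:

- The window masses are bounded above and below.
- $\delta_j\to0$ is not admissible, and $\sum\omega_j^2<\infty$.
- $\eta_t\le C\omega_j$ on $I_j$, because $|e_t-\delta_j|\ge c$.

Write $s_t=\sum_{i\le t}\eta_i$ and $\Delta a_t=a_t-a_{t-1}$. We identify windows with the corresponding intervals of $s$. Let $W$ be the piecewise linear path with $W(s_t)-W(s_{t-1})=\eta_te_t$.

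### B.2 A filter and a clock

We seek $F$ of the form

$$F(z_1,z_2,Y)=\tfrac12(z_1-z_2)^2+H(z_2,Y).$$

We will prescribe a bounded smooth curve $Y(s)$. One of its coordinates, $p(s)$, vanishes at early times. Put $Y_t=Y(s_t)$ and $p_t=p(s_t)$. Define $x_0=0$ and

$$x_t=(I-\eta_tA)x_{t-1}+\eta_te_t\binom10-\Delta p_t\binom11,\qquad A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.\tag{7}$$

Set $z_t=x_t+(p_t,p_t)$, and define

$$v_t=x_{2,t},\qquad q_t=-\Delta Y_{t+1}/\eta_{t+1},\qquad X_t=(z_{2,t},Y_t),\qquad G_t=(v_t,q_t).$$

If $\nabla H(X_t)=G_t$ for all $t$, then $(z_t,Y_t)$ is exactly the run (6). We will obtain such an $H$ by verifying (5) for the values

$$f_t=\tfrac12v_t^2+\sum_{i\le t}\Big(v_{i-1}\Delta p_i-\frac{|\Delta Y_i|^2}{\eta_i}\Big).\tag{8}$$

**The filter.** For small $\eta$ we have $\|I-\eta A\|\le1-\eta/3$. Suppose $\tilde x_t=(I-\eta_tA)\tilde x_{t-1}+\Delta U_t$. For large $j_0$ and $t\in I_j$ with $j\ge j_0$, summation by parts in each window gives

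$$|\tilde x_t|\le Ce^{-(s_t-s_{t_{j_0}})/3}|\tilde x_{t_{j_0}}|+C\sum_{i=j_0}^{j}e^{-(s_t-s_{t_i})/3}\operatorname{osc}_{[t_i,t_{i+1}]}U.\tag{9}$$

Let $x^0$ solve (7) with $p=0$, and let $v^0$ be its second coordinate. By (9), $x^0_t\to0$.

**The clock.** We fix a small $\epsilon<1/6$, and later a small $\kappa\le1$. Let $h>0$ be smooth and square-integrable at $-\infty$, with $|h'|,|h''|\le\epsilon h$. Fix a smooth probability density $\phi$ supported in $[-1,1]$, and put

$$\sigma(s)=\int_{-\infty}^sh^2,\qquad y[h](s)=\kappa\Big(\int\phi(r)\Gamma(\sigma(s+r))\,dr,\ \ h(s)e^{i\epsilon s}\Big).$$

**Lemma 6** *For small enough $\epsilon$, the curve $y=y[h]$ satisfies $|y'|+|y''|\le C\kappa h$. Its first component $y_1$ is within $C\kappa h$ of $\kappa\Gamma(\sigma)$. If $s<s'$ and $\sigma(s')-\sigma(s)\le3/2$, then*

$$|y(s')-y(s)|^2\ge c\kappa^2\min(1,s'-s)\int_s^{s'}h^2 .$$

*Proof.* For $|r|\le1$ we have $|\Gamma(\sigma(s+r))-\Gamma(\sigma(s))|\le C_0h(s)$, with $C_0$ absolute. Moving derivatives onto $\phi$ gives the first two claims.

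If $s'-s\le1/\epsilon$, then $h$ varies by a bounded factor. The rotating component gives $|y(s')-y(s)|\ge c\kappa h(s)(s'-s)$, which suffices.

Otherwise, $\sigma(s')-\sigma(s)\ge\max(h(s),h(s'))^2/(3\epsilon)$. The distance between the two points of $\Gamma$ is at least an absolute constant times $(\sigma(s')-\sigma(s))^{1/2}$. For small $\epsilon$, this exceeds twice the total smoothing error $C_0(h(s)+h(s'))$. ∎

Since $h$ varies slowly, (9) also gives

$$|p'|\le C\kappa h\quad\Longrightarrow\quad|x_t-x_t^0|\le C\kappa h(s_t).\tag{10}$$

### B.3 One climb

In this subsection $o(1)$ refers to $j_0\to\infty$, and constants do not depend on $j_0$ or $\kappa$.

**Choosing a stretch of windows.** For $J=\{j_0,\dots,j_1\}$, let

$$\mathcal E(J)=\min_b\Big\{\sum_{j_0\le j<j_1}|b_{j+1}-b_j|+\frac12\sum_{j\in J}(\delta_j-b_j)^2\Big\}.$$

Let $\alpha=o(1)$ bound $|\delta_j|$ for $j\ge j_0$ and $|x_t^0|$ for $t\ge t_{j_0}$. By truncation, the minimizer satisfies $|b_j|\le\alpha$. Appending a window therefore increases $\mathcal E$ by at most $2\alpha$.

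If $\mathcal E$ stayed bounded as $j_1\to\infty$, a pointwise limit of minimizers would give an admissible decomposition. Its part $b$ would tend to zero because $\delta_j\to0$. So for each large $j_0$ we can choose $j_1$ with $1\le\mathcal E(J)\le2$.

Let $b$ be the minimizer, and put $u_j=\delta_j-b_j$ and $Z_j=\sum_{i=j_0}^ju_i$. The optimality conditions are

$$|Z_j|\le1,\qquad Z_{j_1}=0,\qquad -Z_j(b_{j+1}-b_j)=|b_{j+1}-b_j|.$$

Summation by parts gives

$$\sum_{j\in J}\delta_ju_j=\sum|b_{j+1}-b_j|+\sum u_j^2\in[1,4].\tag{11}$$

**The motion.** Let $Z(s)$ pass from $Z_{j-1}$ to $Z_j$ during window $j$. Use a fixed smooth profile, rescaled to the window and constant near its ends. Put $Z=0$ outside $J$, and define

$$p_J=\kappa(Z-3Z'+Z'').$$

For $j\in J$, let $a_j=u_j^2+|b_{j+1}-b_j|+\omega_j^2$, with $b_{j_1+1}=b_{j_1}$, and add $\alpha^2$ to $a_{j_0}$. Then $1\le\sum a_j\le5$ and $\max a_j=o(1)$. Define

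$$h_J(s)^2=\frac{\epsilon}{\pi\sum_ja_j}\sum_{j\in J}a_j\operatorname{sech}\big(\epsilon(s-s_{t_j})\big).$$

This function meets the hypotheses of Lemma 6. It also satisfies $\int h_J^2=1$, $\sup h_J=o(1)$, and $a_j\le Ch_J^2$ on window $j$. In particular,

$$|p_J|\le C\kappa,\qquad|p_J'|+|p_J''|\le C\kappa h_J.$$

Since $A(2,1)^\top=(1,0)^\top$, we may apply (9) to $x^0_t-b_j(2,1)$. Its initial value is $O(\alpha)$. Its input has oscillation $O(\omega_j+|u_j|+|b_j-b_{j-1}|)=O(h_J)$ on window $j$.

Combine this with (10). Whenever $h\ge h_J$ meets the hypotheses of Lemma 6 and $|p'|\le C\kappa h$, we get, for $t\in I_j$ and $j\in J$,

$$|v_{t-1}-b_j|+|v_t-b_j|\le Ch(s_t),\qquad|\Delta v_t|\le C\eta_th(s_t).\tag{12}$$

The second bound uses $\Delta v_t=\eta_t(x_{1,t-1}-2x_{2,t-1})-\Delta p_t$, in which $b_j(2,1)$ cancels.

**The gain.** Take $p=p_J$ and $Y=(y[h_J],p_J)$. Let $\Phi_J(t)$ be the sum in (8), and put $\sigma_J(s)=\int_{-\infty}^sh_J^2$.

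**Lemma 7** *For small enough $\kappa$, there is a Lipschitz function $\Phi$ on $[0,1]$ with $\Phi(0)=0$ and $\Phi(1)>0$, such that*

$$\sup_t|\Phi_J(t)-\Phi(\sigma_J(s_t))|\to0$$

*along a sequence of stretches with $j_0\to\infty$.*

*Proof.* The vector $g=\kappa(Z',Z'-Z'')$ satisfies $Ag-g'=(0,p')$. Take the inner product of the recursion for $x^0$ with $g(s_t)$, and sum by parts. Taylor's formula and $\sum_{t\in I_j}\eta_t^2\le C\omega_j$ give

$$\sum_tv^0_{t-1}\Delta p_t=\kappa\int Z'\,dW+O\Big(\kappa\sum_{j\in J}\omega_j|u_j|\Big).$$

On window $j$, the path $W$ is within $\omega_j$ of a line of slope $\delta_j$. So the integral equals $\sum\delta_ju_j+O(\sum\omega_j|u_j|)$. By Cauchy–Schwarz, $\sum_{j\in J}\omega_j|u_j|=o(1)$. By (11), the left side is therefore at least $\kappa(1-o(1))$.

By (10) and Lemma 6, the remaining terms of $\Phi_J(\infty)$ are $O(\kappa^2\int h_J^2)=O(\kappa^2)$. Thus $\Phi_J(\infty)\ge\kappa/2$ for small $\kappa$ and large $j_0$.

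Next, use (12) to replace $v$ by $b$, and sum $b\,\Delta p$ by parts. Since $p$ is bounded, $|b|\le\alpha$ and $|b_{j+1}-b_j|\le Ch_J^2$, we obtain

$$|\Phi_J(t')-\Phi_J(t)|\le C|\sigma_J(s_{t'})-\sigma_J(s_t)|+o(1).$$

The points $\sigma_J(s_t)$ become dense in $[0,1]$. The Arzelà–Ascoli diagonal argument now gives the subsequence. ∎

Fix this $\kappa$, and define $\rho>0$ by $2\rho^2=\Phi(1)$.

### B.4 Alternating climbs and descents

Choose stretches $J_n$ from Lemma 7 and times $T_n$, in the order $J_1<T_1<J_2<T_2<\cdots$. Each is taken sufficiently late, given the earlier ones. Put

$$h^2=\sum_nh_{J_n}^2,\qquad p=\sum_np_{J_n},\qquad\theta(s)=\sum_n2\arctan e^{s-T_n},$$

$$Y=\big(y[h],\ p,\ \zeta,\ e^{-\theta}\big),\qquad\zeta=\rho e^{i\theta}.$$

Each climb advances $\sigma$ by 1, and each descent advances $\theta$ by $\pi$. The curve $Y$ and the sequence $z_t$ are bounded.

We first describe the limiting landscape. Extend $\Phi$ to a 2-periodic Lipschitz function that is linear on $[1,2]$. Whitney's theorem gives functions $A_0,A_1$ with Lipschitz gradients such that

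$$A_0(\kappa\Gamma(\sigma))=\Phi(\sigma),\qquad A_1(\kappa\Gamma(\sigma))=\Phi(\sigma-1),$$

and whose gradients vanish on $\kappa\Gamma$. Let $K(\zeta)$ be smooth, compactly supported, and equal to $\operatorname{Re}\zeta/|\zeta|$ near $|\zeta|=\rho$. Define

$$H_\infty=\tfrac12(1+K(\zeta))A_0(y_1)+\tfrac12(1-K(\zeta))A_1(y_1).$$

**Lemma 8** *The choices can be made so that, for some constant $f_*$,*

$$|f_t-f_*-H_\infty(X_t)|\le Ce^{-2\theta(s_t)},\qquad|G_t-\nabla H_\infty(X_t)|\le Ce^{-\theta(s_t)}.$$

*Proof.* Cut the time axis at the midpoints of the gaps, giving each $J_n$ and each $T_n$ its own interval. On the $n$-th pair of intervals, call an error *negligible* if it can be made at most $e^{-2\pi n}$ by choosing $J_n$ and the subsequent objects late enough.

The tails of all other objects are negligible, both uniformly and in $L^2$, because they decay exponentially. Allotting geometrically decreasing errors to later objects imposes only finitely many conditions on each choice. The quantities $h$, $v_t$, $\eta_t$ and $y_1-\kappa\Gamma(\sigma)$ are also negligible.

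*The interval of $J_n$.* Up to negligible errors, $\theta=(n-1)\pi$, both $G_t$ and $\nabla H_\infty$ vanish, and $H_\infty=\Phi(\sigma_{J_n})$.

Put $\tilde h^2=h^2-h_{J_n}^2$. The exponential tails give $|\sigma-(n-1)-\sigma_{J_n}|\le C\tilde h^2$. Direct differentiation gives $|h-h_{J_n}|+|h'-h_{J_n}'|\le C\tilde h$. So $y'$ differs from its single-climb version by $O(\tilde h)$, up to a fixed isometry. By (10), $v$ also differs by $O(\tilde h)$.

By Cauchy–Schwarz, the increments of $f_t$ differ negligibly from those of $\Phi_{J_n}$. By Lemma 7, they differ negligibly from those of $H_\infty(X_t)$.

*The interval of $T_n$.* Put $\vartheta=\theta-(n-1)\pi$. Up to negligible errors,

$$\sigma=n,\qquad\vartheta'=\sin\vartheta,\qquad H_\infty=\rho^2(1+\cos\vartheta),\qquad\nabla_\zeta H_\infty=-\zeta'.$$

The other components of $\nabla H_\infty$ are negligible. The decrease of $H_\infty$ is $\int|\zeta'|^2$, which matches (8) up to a negligible discretization error. The last coordinate $e^{-\theta}$ contributes a further $O(e^{-\pi n})$ to $G_t$, and $O(e^{-2\pi n})$ to the increments of $f_t$.

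This proves the gradient bound. It also shows that $f_t-H_\infty(X_t)$ oscillates by $O(e^{-2\pi n})$ on the $n$-th pair of intervals. Summing the tail gives the value bound. ∎

### B.5 Verifying the extension conditions

The data are bounded. The coordinate $e^{-\theta}$ is strictly decreasing, so each $X_t$ has positive distance from all the others. It therefore suffices to check (5) for large $t<t'$. Write $s=s_t$, $s'=s_{t'}$ and $D=|X_{t'}-X_t|$.

**Case 1: $\theta(s')-\theta(s)\ge1$.** The last coordinate gives $D\ge e^{-\theta(s)}/2$. The values and gradients of $H_\infty+f_*$ satisfy (5). By Lemma 8, our values differ from them by $O(D^2)$ and our gradients by $O(D)$. So (5) holds.

**Case 2: $\theta(s')-\theta(s)<1$.** The interval $[s,s']$ contains no $[T_n-1,T_n+1]$. It therefore meets at most one stretch $J$, and $\sigma(s')-\sigma(s)\le3/2$.

Put $m=h+\theta'$. Then $|m'|\le m$ and $|Y'|+|Y''|\le Cm$. Also $|\zeta(s')-\zeta(s)|\ge c\int_s^{s'}\theta'$ and $|\theta''|\le\theta'$. Together with Lemma 6, this gives

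$$D^2\ge c\min(1,s'-s)\int_s^{s'}m^2.\tag{13}$$

Since $v=z_2-p$, we have $|v_{t'}-v_t|\le2D$. By (8),

$$f_{t'}-f_t-\langle G_t,X_{t'}-X_t\rangle=\tfrac12(v_{t'}-v_t)^2+S_1+S_2,$$

where

$$S_1=\sum_{t<i\le t'}\langle q_{i-1}-q_t,\Delta Y_i\rangle,\qquad S_2=\sum_{t<i\le t'}(v_{i-1}-v_t)\Delta p_i.$$

It remains to show $|q_{t'}-q_t|\le CD$ and $|S_1|+|S_2|\le CD^2$.

Only steps in $J$ contribute to $S_2$. If there are any, we may replace $v_t$ in $S_2$ by $v_{t^*}$, for some $t^*\in[t,t']$ lying in the time span of $J$:

- If $t$ lies there, take $t^*=t$.
- Otherwise, if $t'$ lies there, take $t^*=t'$. This changes $S_2$ by $O(D^2)$.
- If neither does, then $p_{t'}=p_t=0$, and any choice leaves $S_2$ unchanged.

*Suppose $s'-s\le1$.* By (13), $D\ge cm(s)(s'-s)$. Nonincreasing steps give $s_{t'+1}-s\le2(s'-s)$, so $|q_i-q_t|\le CD$ for $t\le i\le t'$. By (12), $|v_{i-1}-v_{t^*}|\le CD$ on the contributing steps. Finally, $\sum|\Delta Y_i|\le CD$. The required bounds follow.

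*Suppose $s'-s>1$.* By (13), $\int_s^{s'}m^2\le CD^2$, and hence $m\le CD$ on $[s,s']$. Thus $|q_t|+|q_{t'}|\le CD$, and

$$|S_1|\le C\int_s^{s'}m^2+|q_t|D\le CD^2.$$

In $S_2$, use (12) to replace each $v$ by the corresponding $b_j$. The error is at most $C\int_s^{s'}h^2+Ch(s_{t^*})|p_{t'}-p_t|\le CD^2$. Since $p$ is bounded, summation by parts bounds what remains by a constant times the variation of $b$ across the windows met. Because $|b_{j+1}-b_j|\le Ch^2$ on window $j$, this is at most $C\int_s^{s'}h^2\le CD^2$.

Thus (5) holds, and Whitney's theorem supplies $H$. The function $F=\frac12(z_1-z_2)^2+H$ is bounded below and has Lipschitz gradient. The bounded sequence $(z_t,Y_t)$ is its run (6), in a dimension that does not depend on the schedule.

At the indices with $s_t$ nearest to $T_n$, we have $|\nabla_YF|=|q_t|\to\rho>0$. Any limit point of these iterates is non-stationary. ∎
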